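\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\cost}{\mathsf{C}_\beta}

\title{Unbiased Estimation for McKean--Vlasov Stochastic Heat Equations:\\ A Sharp Threshold at Trace-Class Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a stationary expectation of a McKean--Vlasov equation has an unbiased estimator with finite variance and finite expected cost. Cost is the number of evaluations of the interaction kernel, and all adaptive randomized algorithms are allowed. We study a strongly damped stochastic heat equation on an interval, with noise covariance $(-\Delta)^{-r}$, $r\ge0$, and a bounded Lipschitz mean-field force acting through the noise operator. Such estimators exist for all bounded Lipschitz data, normalized to have norm at most one, if and only if $r>1/2$, that is, if and only if the noise has finite trace. In particular they need not exist for space-time white noise. More precisely, for a cost $N$, finite variance can always be combined with $\E[N\log^\beta(N+2)]<\infty$ exactly when $\beta<2r-1$. For the corresponding equation in $\R^d$ with identity diffusion, an unbiased estimator of unit variance needs at least $cd^3$ evaluations in the worst case, and the exponent $3$ is optimal. In the upper bounds, the damping must be large in terms of the distance to the critical exponent.
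\end{abstract}

\section{Introduction}

This article concerns the McKean--Vlasov equation
\begin{equation}\label{eq:main}
dX_t=\big[-AX_t+B\,u\big(X_t,\overline\xi(X_t,\mu_t)\big)\big]dt+B\,dW_t,
\qquad \overline\xi(x,\mu)=\int_H\xi(x,y)\,\mu(dy),
\end{equation}
on a Hilbert space $H$ with orthonormal basis $(e_k)$. Here $W$ is a cylindrical Brownian motion and $\mu_t$ is the law of $X_t$. The kernel $\xi:H\times H\to\R$ and the force $u:H\times\R\to H$ are bounded and Lipschitz. The operators are diagonal, $Ae_k=\lambda_ke_k$ and $Be_k=b_ke_k$. For a damping parameter $\lambda>0$ we consider two cases.
\begin{itemize}
\item[(H)] $H=\ell^2$, $\lambda_k=\lambda+k^2$ and $b_k=k^{-r}$, with $r\ge0$. This is a stochastic heat equation on an interval with Dirichlet conditions, written in the sine basis. The noise is space-time white if $r=0$, and has finite trace if and only if $r>1/2$.
\item[(F)] $H=\R^d$, $A=\lambda I_d$ and $B=I_d$.
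\end{itemize}
For large $\lambda$ there is a unique stationary law $\pi$. The task is to estimate $\pi(\varphi)$ without bias, for a bounded Lipschitz $\varphi$.

Awadelkarim, Chada and Jasra \cite{ACJ} proposed an unbiased estimator for this problem in $\R^d$, based on the randomization of \cite{McL,RG}. They conjectured a variance bound, and observed that it is difficult to make that bound and the expected cost finite together. Among their open directions are finite variance, finite cost, and an extension to McKean--Vlasov stochastic partial differential equations. We determine how far these aims are compatible for \eqref{eq:main}, whatever the algorithm.

Earlier numerical work on such equations mostly gives upper bounds for biased methods in finite dimension. Examples are iterated multilevel particle methods \cite{STT}, multilevel Picard schemes \cite{HKN}, ergodic simulation \cite{CP}, and the recent bound $O(\epsilon^{-2-\delta})$ for Lipschitz moment interactions \cite{BS}. For the theory of mean-field equations in infinite dimension see \cite{HLY,SSLW}. Unbiased estimators were constructed for infinite-dimensional posteriors in \cite{ARV}, and for sufficiently smooth functions of a mean in \cite{BG}.

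The closest lower bounds are of three kinds. Dereich, M\"uller-Gronbach and Ritter \cite{DMR} study the integration of Lipschitz functionals. For Wiener measure they place the error with $n$ evaluations between $n^{-1/2}(\log n)^{-3/2}$ and $n^{-1/2}(\log n)^{-1/2}$. That problem is linear, so a single evaluation is already unbiased with finite variance. Second, Nacu and Peres \cite{NP} and Jacob and Thiery \cite{JT} give obstructions for binary or nonnegative unbiased estimators of a function of a mean. Our estimators may take any real value. Third, \cite{LV,Curv} give lower bounds for estimating mixtures and nested expectations to a prescribed accuracy, by bounding the information in adaptively stopped samples. Our proof has a step of this type. We know of no earlier lower bound on the cost of unbiased estimation of the stationary law of \eqref{eq:main}.

\subsection{Contributions}

Throughout, the cost $N$ counts evaluations of $\xi$ and nothing else.
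\begin{itemize}
\item In case (H) with $r\le1/2$, we construct a force and a test function such that every unbiased estimator has infinite variance or infinite expected cost for some Lipschitz kernel.
\item The obstruction is exact. Finite variance can always be combined with $\E[N\log^\beta(N+2)]<\infty$ if $\beta<2r-1$ and the damping is large enough. It cannot if $\beta\ge2r-1$.
\item In case (F), which with a $C^1$ force satisfies assumptions (A1) and (A2) of \cite{ACJ}, unit variance requires expected cost $cd^3$ in the worst case. Cost $Cd^{3+\epsilon}$ suffices if the damping is large enough in terms of $\epsilon$.
\end{itemize}

Section \ref{sec:method} defines the class of estimators and describes the one that attains the upper bounds. Section \ref{sec:theory} states the theorems and deduces them from three auxiliary results, and Section \ref{sec:conc} concludes. The auxiliary results are proved in the appendices.

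\section{Method}\label{sec:method}

\subsection{Estimators and Their Cost}

Let $\|f\|_{\Lip}$ be the larger of $\sup|f|$ and the Lipschitz constant of $f$, and put $\mathcal K=\{\xi:\|\xi\|_{\Lip}\le1\}$. An \emph{estimator} is a measurable randomized procedure that knows $A,B,u,\varphi$ completely. It evaluates $\xi$ at points of $H\times H$, each chosen from its random seed and the earlier values. For each $\xi\in\mathcal K$ it stops almost surely, after $N$ evaluations, and returns a real number $T$. It is \emph{unbiased} if $\E[T]=\pi(\varphi)$ for every $\xi\in\mathcal K$.

This covers particle methods with any discretization, coupling or extrapolation, including the method of \cite{ACJ}. Our lower bounds therefore apply to any running time that charges at least one unit per kernel evaluation. Our upper bounds treat all other operations as free, including exact integration of known functions. Their purpose is to show that the lower bounds are sharp.

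\subsection{Weighted Particles}\label{sec:weights}

Put $\sigma_k^2=b_k^2/(2\lambda_k)$ and $\gamma=\bigotimes_k\mathcal N(0,\sigma_k^2)$. This is the stationary law when $u=0$. We represent $\pi$ by weighted samples from $\gamma$, using a stationary form of the parametrix weights of \cite{BK,HTT}. Let
\[
\varrho_k(t)=\Big(\frac{2\lambda_k}{e^{2\lambda_kt}-1}\Big)^{1/2}\le\varrho(t):=\Big(\frac{2\lambda}{e^{2\lambda t}-1}\Big)^{1/2},
\qquad \theta=\int_0^\infty\varrho(t)\,dt\le3\lambda^{-1/2}.
\]
From a point $x$, draw $t$ with density $\varrho/\theta$ and independent standard normal variables $\zeta_k$, and set
\[
x'_k=e^{-\lambda_kt}x_k+\sigma_k(1-e^{-2\lambda_kt})^{1/2}\zeta_k,
\qquad \Gamma_k=\theta\,\zeta_k\,\varrho_k(t)/\varrho(t).
\]
This step preserves $\gamma$. Given $t$ and $v\in H$, the series $\langle v,\Gamma\rangle=\sum_kv_k\Gamma_k$ is a centred Gaussian variable of variance at most $\theta^2|v|^2$.

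Start from $x^0\sim\gamma$ and iterate, writing $\Gamma^j$ for the sequence produced in the step $x^j\to x^{j+1}$. Stop at $y=x^{\mathsf k}$, where $\mathsf k$ is independent and $\mathbb P(\mathsf k=k)=2^{-k-1}$ for $k\ge0$. Then $y\sim\gamma$. A \emph{random force} is a randomized map $V:H\to H$ with $\sup_x\E|V(x)|^2\le4$. Its weight is
\[
\omega[V]=2^{\mathsf k+1}\prod_{j<\mathsf k}\langle V(x^j),\Gamma^j\rangle,
\]
where every call to $V$ uses fresh randomness. For small $\theta$ and bounded $f$, the number $\E[\omega[V]f(y)]$ is finite and depends on $V$ only through its mean $v(x)=\E V(x)$. We denote it by $\pi_v(f)$. Lemma \ref{lem:weights} shows that $\pi=\pi_v$ for $v=u(\cdot,\overline\xi(\cdot,\pi))$.

\subsection{The Estimator}\label{sec:alg}

The Hermite basis of $L^2(\gamma\otimes\gamma)$ is indexed by pairs $(\mathbf n,\mathbf n')$ of finitely supported multi-indices. Order it by the values $\sum_k(\mathbf n_k+\mathbf n'_k)\sigma_k^{-2}$, and call these values $0=\Lambda_1<\Lambda_2\le\cdots$. The following algorithm combines a control variate, a Picard iteration as in \cite{STT}, and randomized nested multilevel sampling as in \cite{BG,Giles}.

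\medskip\noindent\textbf{Algorithm 1} (simulation of $T_l$, $l\ge1$).
\begin{enumerate}
\item Put $D_l=\lceil2^{l/2}\rceil$. Estimate the first $D_l$ Hermite coefficients of $\xi$ by sample means over $2^l$ points from $\gamma\otimes\gamma$. Clip the resulting polynomial to $[-1,1]$ and call it $\xi_0$.
\item Solve $m_0(x)=\pi_{v_0}(\xi_0(x,\cdot))$, $v_0=u(\cdot,m_0(\cdot))$. This needs no evaluation of $\xi$. Put $V_0=v_0$.
\item For $k=1,\dots,l$, run $2^k$ independent chains. Let $y_i$ be their endpoints, and compute both $\omega_i=\omega[V_{k-1}]$ and $\omega_i^0=\omega[v_0]$ on chain $i$. Define
\begin{gather*}
h_i(x)=\omega_i\xi(x,y_i)-\omega_i^0\xi_0(x,y_i),\qquad m_k(x)=m_0(x)+2^{-k}\sum_ih_i(x),\\
S_k=1+\Big\lfloor2^{-k}\sum_i(|\omega_i|+|\omega_i^0|)^2\Big\rfloor .
\end{gather*}
For $0\le j<k$, let $M_j$ be $m_0(x)$ plus the average of $S_k2^j$ independent uniform draws from the list $(h_i(x))_i$, and let $M_k=m_k(x)$. With independent Bernoulli variables $I_j$ of means $p_j=\min(1,k2^{-j})$, define
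\[
V_k(x)=u(x,M_0)+\sum_{j=1}^k\frac{I_j}{p_j}\big[u(x,M_j)-u(x,M_{j-1})\big].
\]
A call to $V_k$ evaluates only those $\xi(x,y_i)$ that it needs, each at most once.
\item Using the chains with $k=l$, return $T_l=\pi_{v_0}(\varphi)+2^{-l}\sum_i(\omega_i-\omega_i^0)\varphi(y_i)$.
\end{enumerate}
Put $T_0=0$. As in \cite{McL,RG}, the final estimator draws $l\ge1$ with probability $P(l)$ and returns
\begin{equation}\label{eq:single}
T=(T_l-T_{l-1})/P(l).
\end{equation}

\section{Theoretical Results}\label{sec:theory}

\subsection{Notation and Assumptions}

We write $\cost(n)=n\log^\beta(n+2)$. The letters $c$ and $C$ denote positive constants that may change between lines. We assume:
\begin{itemize}
\item[(B1)] $\|u\|_{\Lip}\le1$, $\|\varphi\|_{\Lip}\le1$ and $\xi\in\mathcal K$.
\item[(B2)] $\lambda\ge4$.
\end{itemize}
The nonlinear term in \eqref{eq:main} is then $2$-Lipschitz in $x$ and $1$-Lipschitz in $\mu$ for the Wasserstein distance $\mathcal W_2$. The usual synchronous coupling gives contraction in $\mathcal W_2$ at rate $\lambda-3$, and hence a unique stationary law $\pi$ with finite second moment. The same coupling shows that replacing $u$ by $u'$ moves $\pi$ by at most $\sup|u-u'|$ in $\mathcal W_2$. In case (F) with $u\in C^1$, these assumptions imply (A1) and (A2) of \cite{ACJ}, because $\lambda-1>2$.

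\subsection{Main Results}

\begin{theorem}\label{thm:heat}
Consider case (H) under (B1--2), and let $\beta\in\R$.
\begin{itemize}
\item[(i)] Let $\beta\ge2r-1$. For every $\lambda\ge4$ there are $u$ and $\varphi$ such that every unbiased estimator satisfies $\E[T^2]+\E[\cost(N)]=\infty$ for some $\xi\in\mathcal K$.
\item[(ii)] Let $\beta<2r-1$. There is $\lambda_0(r,\beta)$ such that, for $\lambda\ge\lambda_0$ and all $u$ and $\varphi$, some unbiased estimator satisfies $\sup_{\xi\in\mathcal K}\big(\E[T^2]+\E[\cost(N)]\big)<\infty$.
\end{itemize}
\end{theorem}

The choice $\beta=0$ gives the threshold at trace-class noise.

\begin{theorem}\label{thm:dim}
Consider case (F) under (B1--2).
\begin{itemize}
\item[(i)] For every $\lambda\ge4$ there is $c>0$ such that, for all large $d$, there are a smooth $u$ and a $\varphi$ with the following property. Every unbiased estimator whose variance is at most one for all $\xi\in\mathcal K$ has $\E[N]\ge cd^3$ for some $\xi\in\mathcal K$.
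\item[(ii)] For every $\epsilon>0$ there are $\lambda_0$ and $C$ such that, for $\lambda\ge\lambda_0$ and all $d,u,\varphi$, some unbiased estimator has variance at most one and $\E[N]\le Cd^{3+\epsilon}$ for all $\xi\in\mathcal K$.
\end{itemize}
\end{theorem}

The lower bounds use an information inequality, Lemma \ref{lem:array}, and a family of kernels $\xi_Y$ indexed by random sign arrays $Y=(Y^1,\dots,Y^J)$, Proposition \ref{prop:hard}. The upper bounds use the analysis of Algorithm 1 in Proposition \ref{prop:upper}.

\begin{proof}[Proof of Theorem \ref{thm:heat}(i)]
It suffices to treat $\beta=2r-1\ge-1$. The function $\cost$ is then increasing.

\emph{Step 1: one finite family.} Take the family of Proposition \ref{prop:hard}, with $L_{j+1}\ge12L_j$. Suppose that, for every $Y$, an estimator has $\E[T^2+\cost(N)]\le K$, where $K\ge1$, and has mean $\pi_Y(\varphi)$ plus a constant independent of $Y$. We show that
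\begin{equation}\label{eq:KJ}
K\ge c\sqrt J,
\end{equation}
with $c$ independent of $J$. From now on, expectations also average over the arrays.

In case (H) we have $\delta_j\ge cL_j^{-r-3/2}$. The variable $g^j$ of Proposition \ref{prop:hard} has mean zero, so part (c) of that proposition gives
\begin{equation}\label{eq:corr}
L_j^{\beta/2}\,\E[Tg^j]\ge cJ^{-1/2}.
\end{equation}
Put $n_j=8^{L_j}$ and $n_j'=8^{12L_j}$. Split $T$ according to the events $\{N\le n_j\}$, $E_j=\{n_j<N\le n_j'\}$ and $\{N>n_j'\}$. The first two pieces can be computed from at most $N\wedge n_j$ and $N\wedge n_j'$ entries of $Y^j$, if the other arrays are treated as part of the seed. Apply Lemma \ref{lem:array} to both, with $n=n_j$. For the third piece use Cauchy--Schwarz, $|g^j|\le2\cdot8^{5L_j}$ and $\mathbb P(N>n_j')\le K/\cost(n_j')$. This gives
\[
L_j^{\beta/2}\E[Tg^j]\le C\,\E[T^2\one_{E_j}]^{1/2}\,\E\big[\cost(N\wedge n_j')\one_{\{N>n_j\}}\big]^{1/2}+CK(1+L_j^{\beta/2})8^{-L_j}.
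\]
The events $E_j$ are disjoint. Also
\[
\sum_j\cost(N\wedge n_j')\one_{\{N>n_j\}}\le C\,\cost(N),
\]
because every nonzero term except the last equals $\cost(n_j')\le\cost(N)$, and these numbers grow at least geometrically. Summing \eqref{eq:corr} over $j$ and applying Cauchy--Schwarz yields $c\sqrt J\le CK$. This is \eqref{eq:KJ}.

\emph{Step 2: one force and one test function.} Carry out the construction for every $p\in\{2,6,10,\dots\}$, with $\kappa_p=2^{-p}/C_0$. Choose $J=J_p$ so large that \eqref{eq:KJ} forces $K\ge p$. Add the resulting forces, test functions and kernels as in Proposition \ref{prop:hard}(d). The kernels are now indexed by a countable product $\Omega$ of finite sets, and each kernel value depends on at most one factor.

Fix an unbiased estimator and a seed. If the run stops at a point of $\Omega$, the same run occurs on a neighbourhood of that point. Hence $(T^2+\cost(N))\one_{\{N<\infty\}}$ is lower semicontinuous on $\Omega$, and so is its expectation, by Fatou's lemma. Suppose this expectation is finite everywhere. By Baire's theorem it is at most some $K\ge1$ on a set that fixes finitely many factors and leaves the others free. Choose a free factor $p>K$ and fix all other factors. This contradicts the choice of $J_p$.
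\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}(i)]
Use Proposition \ref{prop:hard} with $J=1$, $p=2$, $\kappa=1/C_0$ and $L_1=\lfloor d/4\rfloor$. Here $\delta_1=(2\lambda L_1)^{-1/2}$, so $\E[\pi_Y(\varphi)g^1]\ge cd^{3/2}$. A sufficiently fine mollification of $u$ preserves (B1), and preserves this inequality with a smaller $c$. An unbiased estimator of variance at most one has $\E[T^2]\le2$. Lemma \ref{lem:array} with $n=0$ then gives $cd^{3/2}\le C\,\E[N]^{1/2}$, where the expectation also averages over $Y$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:heat}(ii) and \ref{thm:dim}(ii)]
Fix $s>1$, and let $\lambda$ be as in Proposition \ref{prop:upper}. We first bound $w_l=1/\Lambda_{D_l+1}+D_l2^{-l}$.

In case (H) we have $\sigma_k^{-2}\ge k^{2r+2}$. For every $t>0$,
\[
\#\{i:\Lambda_i\le\Lambda\}\le e^{t\Lambda}\prod_k\big(1-e^{-tk^{2r+2}}\big)^{-2}\le\exp\big(t\Lambda+Ct^{-1/(2r+2)}\big).
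\]
Optimizing over $t$ gives the bound $\exp(C\Lambda^{1/(2r+3)})$. Hence $w_l\le C\bar w_l$ with $\bar w_l=l^{-2r-3}$.

In case (F), at most $\min\{(2d+1)^k,(k+1)^{2d}\}$ basis polynomials have degree at most $k$. Hence $w_l\le C\bar w_l$ with $\bar w_l=\min\{l^{-1}\log(2d+1),\,2^{-l/(4d)}\}$.

In both cases $\bar w_1\ge1/2$ and $\bar w_{l-1}\le C\bar w_l$. Proposition \ref{prop:upper} therefore gives
\[
\E(T_l-T_{l-1})^2\le C2^{-l}\bar w_l^{1/s}.
\]
Since also $\E T_l\to\pi(\varphi)$, the estimator \eqref{eq:single} is integrable and unbiased.

The cost $N'$ of $T_l-T_{l-1}$ satisfies $\E N'\le C2^ll^2$ and $\E N'^2\le C16^l$. On $\{2^{l/2}<N'\le2^{8l}\}$ we have $\cost(N')\le Cl^\beta N'$. Above this range $\cost(N')\le C16^{-l}N'^2$, and below it $\cost(N')\le C2^{l/2}l^{|\beta|}$. Thus $\E\,\cost(N')\le C2^ll^{2+\beta}$. Choose
\[
P(l)=Z^{-1}2^{-l}l^{-1-\beta/2}\bar w_l^{1/(2s)},\qquad\text{and put}\qquad \Sigma=\sum_{l\ge1}l^{1+\beta/2}\bar w_l^{1/(2s)},
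\]
where $Z\ge1/4$ is the normalizing constant. Then $\E T^2\le CZ\Sigma$ and $\E\,\cost(N)\le C\Sigma/Z$.

In case (H), $\Sigma$ is finite when $\beta<(2r+3)/s-4$. If $\beta<2r-1$, this holds for $s$ close to one.

In case (F), take $\beta=0$ and split the sum at a large multiple of $d\log(d+1)$. This gives $\Sigma\le Cd^{2-1/(2s)}\log^2(d+1)$. An average of $\lceil CZ\Sigma\rceil$ independent copies has variance at most one and expected cost at most $C\Sigma^2$. For $s$ close to one, this is at most $Cd^{3+\epsilon}$.
\end{proof}

\subsection{Discussion}

The threshold comes from three factors. At accuracy $e^{-L}$, a Lipschitz kernel can carry independent signs of amplitude $\sigma_L/\sqrt L$ on exponentially many cells. A Lipschitz force can fail to be affine at each of $L$ scales, which costs a factor $L$ in the error. The stationary equation can then feed the resulting average into a second such function, which costs an unbiased estimator another factor $L$. The product is $\sigma_LL^{3/2}$. It is of order $L^{1/2-r}$ in case (H), and reaches $d^{3/2}$ in case (F). At $r=1/2$, we superpose $J$ ranges of scales with amplitudes reduced by $\sqrt J$, for a net gain of $\sqrt J$.

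The obstruction is specific to unbiasedness. Biased algorithms beat the Monte Carlo rate for every $r\ge0$.

\begin{cor}
In case (H), let $\epsilon>0$ and let $\lambda$ be large enough in terms of $r$ and $\epsilon$. For all $u,\varphi$ satisfying (B1) and all $n\ge2$, there is an estimator with $\E N\le n$ and root mean square error at most $Cn^{-1/2}(\log n)^{-r-1/2+\epsilon}$, uniformly on $\mathcal K$. For the $u$ and $\varphi$ constructed in the proof of Theorem \ref{thm:heat}(i), no such bound holds for all $n$ with $-\epsilon$ in place of $\epsilon$.
\end{cor}

\begin{proof}
The first claim follows from Proposition \ref{prop:upper} and $w_l\le Cl^{-2r-3}$. Suppose the bound held with $-\epsilon$. Take the estimator with $n=2^l$, and return zero if it exceeds $8^l$ evaluations. This adds at most $4^{-l}$ to the mean square error, and gives $\E\,\cost(N)\le C2^ll^\beta$ for $\beta=2r-1$. Use these estimators in \eqref{eq:single} with $P(l)\propto2^{-l}l^{-2r-\epsilon}$. Then both $\E T^2$ and $\E\,\cost(N)$ are at most $C\sum_ll^{-1-\epsilon}$, contradicting Theorem \ref{thm:heat}(i).
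\end{proof}

\section{Conclusion}\label{sec:conc}

For \eqref{eq:main} with Lipschitz data and strong damping, the trace of the noise decides whether unbiasedness, finite variance and a finite expected number of kernel evaluations can always be had together. In $\R^d$ the same mechanism gives a cubic dependence on the dimension. Some questions remain.
\begin{itemize}
\item The examples use forces that are rough at many scales. We have not determined how a bound on the derivatives of $u$ of higher order would move the threshold.
\item Charging for spatial discretization and arithmetic leaves the lower bounds intact, but may raise the threshold.
\item The upper bounds need more damping near the critical exponent. We do not know whether (B2) is enough.
\end{itemize}

\appendix

\section{Lower Bounds}

\subsection{Outline and Notation}

Lemma \ref{lem:cantor} is a substitute for integration by parts on a Cantor set. We apply it twice to obtain Lemma \ref{lem:array}, an inequality in the spirit of the van Trees and sequential Cram\'er--Rao bounds \cite{GL,Wol}. Lemma \ref{lem:pack} constructs well separated cells in Gaussian space from random balls, a standard device in metric geometry \cite{CCGGP}. Proposition \ref{prop:hard} places random signs on these cells, as in Bakhvalov's method \cite{Bak}, and builds the dynamics. In the three lemmas, $C$ is an absolute constant.

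For integers $a\ge0$ and $L\ge1$, let $d_{a+1},\dots,d_{a+L}$ be independent and uniform on $\{-3,-1,1,3\}$. Let $\nu$ be the law of $z=\sum_k8^{-k}d_k$, and put
\[
f(z)=\sum_k8^{-k}(|d_k|-2),\qquad g(z)=\sum_k8^{k}(|d_k|-2).
\]
If two digit strings first differ at place $k$, their values of $z$ differ by at least $\frac878^{-k}$, and their values of $f$ by at most twice that. So $f$ and $g$ are well defined and $f$ is $2$-Lipschitz. Extend $f$ to $\R$ by linear interpolation, and by constants beyond the extreme points. On the support of $\nu$,
\begin{equation}\label{eq:facts}
|z|\le\tfrac378^{-a},\quad|f|\le\tfrac178^{-a},\quad|g|\le\tfrac878^{a+L},\qquad \nu(f)=\nu(g)=0,\quad\nu(fg)=L.
\end{equation}

\subsection{An Information Inequality}

\begin{lemma}\label{lem:cantor}
Let $\ell$ be $C^2$ on the convex hull $I$ of the support of $\nu$, and put $R(z)=|\ell'(z)|+\sup_I|\ell''|^{1/2}$. Then
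\[
|\nu(ge^\ell)|\le C\,\nu\big(\min\{R,\,8^{-a}R^2\}\,e^\ell\big).
\]
\end{lemma}

\begin{proof}
Fix $k$ and all digits except $d_k$. The four remaining points are equally spaced, and $|d_k|-2$ gives them the signs $+,-,-,+$. Let $z_*$ maximize $\ell$ among them, and write $R_*=R(z_*)$. The signed sum of $e^\ell$ is at most $2e^{\ell(z_*)}$ in absolute value.

Suppose $8^{-k}R_*\le1$. The four points span an interval of length $6\cdot8^{-k}$. On it, $|\ell'|\le7R_*$ and $\ell\le\ell(z_*)+42$, so $|(e^\ell)''|\le CR_*^2e^{\ell(z_*)}$. The signed sum annihilates affine functions, so it is at most $C64^{-k}R_*^2e^{\ell(z_*)}$ in absolute value.

Averaging over the other digits gives $|\nu((|d_k|-2)e^\ell)|\le C\nu(\min\{1,64^{-k}R^2\}e^\ell)$. Finally, $\sum_{k>a}\min\{8^k,8^{-k}R^2\}\le C\min\{R,8^{-a}R^2\}$.
\end{proof}

Let $(\nu_1,f_1,g_1)$ correspond to $a=3L$, and $(\nu_2,f_2,g_2)$ to $a=4L$. An \emph{$L$-array} of size $M$ is generated as follows.
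\begin{enumerate}
\item Draw $\eta\sim\nu_2$. By \eqref{eq:facts}, $|\eta g_1|\le1/2$.
\item Given $\eta$, draw $v_1,\dots,v_M$ independently from $(1+\eta g_1)\nu_1$.
\item Given these, draw independent signs $Y_{ii'}\in\{-1,1\}$, $1\le i,i'\le M$, with means $v_i$.
\end{enumerate}
Note that $\E[f_1(v_i)\mid\eta]=L\eta$.

\begin{lemma}\label{lem:array}
Suppose a procedure with an independent seed adaptively reads $\tau$ distinct entries of an $L$-array and returns a square integrable $S$. For every integer $n\ge0$,
\[
|\E[S\,g_2(\eta)]|\le C\,\E[S^2]^{1/2}\big(\E(\tau-n)^++8^{-6L}n^4\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
By conditioning on the seed and using Cauchy--Schwarz, we may assume that the procedure is a finite deterministic decision tree. Let $\mathcal D$ be the leaf it reaches. Let $t_i$ be the number of entries read in row $i$, and let $\ell_i(v)$ be the sum of $\log(1+vY_{ii'})$ over those entries. Put
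\[
G_i=\frac{\nu_1(g_1e^{\ell_i})}{\nu_1(e^{\ell_i})},\qquad\ell(\eta)=\sum_i\log(1+\eta G_i).
\]
Integrating out the $v_i$ shows that the probability of a leaf, given $\eta$, is $e^{\ell(\eta)}$ times a factor that does not depend on $\eta$.

\emph{The outer parameter.} These probabilities sum to one for all $\eta$ in the convex hull of the support of $\nu_2$. Differentiating twice gives $\E[\ell'(\eta)^2\mid\eta]=-\E[\ell''(\eta)\mid\eta]$. On that interval $|\eta G_i|\le1/2$, so $\sup|\ell''|\le4\sum_iG_i^2$. Lemma \ref{lem:cantor} for $\nu_2$ gives
\[
|\E[g_2(\eta)\mid\mathcal D]|\le C\,\E\big[\,|\ell'(\eta)|+\sup|\ell''|^{1/2}\bigm|\mathcal D\big].
\]
Since $S$ is a function of $\mathcal D$, it follows that
\begin{equation}\label{eq:outer}
|\E[Sg_2(\eta)]|\le C\,\E[S^2]^{1/2}\,\E\Big[\sum_iG_i^2\Big]^{1/2}.
\end{equation}

\emph{The rows.} We have $|\ell_i''|\le4t_i$ on $[-1/2,1/2]$. Given $(\eta,\mathcal D)$, the law of $v_i$ has density $(1+\eta g_1)/(1+\eta G_i)\ge1/3$ with respect to the probability measure proportional to $e^{\ell_i}\nu_1$. Put $U_i=\ell_i'(v_i)^2+t_i$. Lemma \ref{lem:cantor} for $\nu_1$ and Jensen's inequality give
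\[
G_i^2\le C\,\E\big[\min\{U_i,8^{-6L}U_i^2\}\bigm|\eta,\mathcal D\big].
\]
Hence $\E\sum_iG_i^2\le C\,\E\min\{U,8^{-6L}U^2\}$, where $U=\sum_iU_i$.

Given $(\eta,v)$, the vector $(\ell_i'(v_i))_i$ evolves as a martingale while the entries are read. Each increment has one nonzero coordinate, $Y_{ii'}/(1+v_iY_{ii'})$, which is centred and at most $2$ in absolute value. Separating the first $n$ reads from the rest gives $U\le10n^2+U'$, where $U'\ge0$ and $\E U'\le10\,\E(\tau-n)^+$. According to which of the two terms is larger, we get
\[
\min\{U,8^{-6L}U^2\}\le2U'+400\cdot8^{-6L}n^4 .
\]
Substituting in \eqref{eq:outer} completes the proof.
\end{proof}

\subsection{Cells in Gaussian Space}

Let $\gamma_L$ be the standard Gaussian measure on $\R^L$.

\begin{lemma}\label{lem:pack}
For each $L\ge2$ there are $C\sqrt L$-Lipschitz functions $\psi_1,\dots,\psi_M,\chi:\R^L\to[0,1]$ with the following properties, where $\Psi=\sum_i\psi_i$.
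\begin{itemize}
\item[(a)] The supports of the $\psi_i$ are disjoint, and each has $\gamma_L$-measure at most $8^{-12L}$.
\item[(b)] $\Psi=1$ on $\{\chi>0\}$, and $\gamma_L(\chi)\ge1/12$.
\item[(c)] For every $J\ge1$ there are $\varepsilon\in(0,1)$ and a Lipschitz $\tilde\chi:\R^L\to[0,1]$ that vanishes on $\{0<\Psi<\varepsilon\}$ and has $\gamma_L(\tilde\chi)\ge1-1/(2J)$.
\end{itemize}
\end{lemma}

\begin{proof}
A ball of radius $R$ has $\gamma_L$-measure at most $(2\pi)^{-L/2}$ times its volume, which is at most $(eR^2/L)^{L/2}$. Take $R=8^{-12}\sqrt{L/e}$ and $\rho=R/L$. Let $(z_i)$ be a homogeneous Poisson process with one expected point per ball of radius $R$, and put
\[
\mathcal C_i=\{x:|x-z_i|\le R-\rho,\ \ |x-z_{i'}|\ge R\text{ for all }i'\ne i\}.
\]
Distinct cells are at distance at least $\rho$. A given point lies in some cell with probability $e^{-1}(1-1/L)^L\ge1/(4e)>1/12$. So some realization has finitely many nonempty cells whose union $\mathcal C$ has measure at least $1/12$.

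Choose $\rho'\in[\rho/4,\rho/3]$ such that $\{\operatorname{dist}(\cdot,\mathcal C)=\rho'\}$ is $\gamma_L$-null. Put
\[
\psi_i=\min\{1,(2-2\operatorname{dist}(\cdot,\mathcal C_i)/\rho')^+\},\qquad\chi=(1-2\operatorname{dist}(\cdot,\mathcal C)/\rho')^+ .
\]
These satisfy (a) and (b). For (c), take a Lipschitz function of $\operatorname{dist}(\cdot,\mathcal C)$ that vanishes near $\rho'$ and equals one outside a sufficiently small neighbourhood of $\rho'$.
\end{proof}

\subsection{The Hard Models}

Fix $p\in\{2,6,10,\dots\}$, $q=p+2$, $\kappa\in(0,1]$ and $J\ge1$. In case (F) we take $J=1$, $p=2$ and $d\ge4L_1$. For integers $L_1<\dots<L_J$, put
\[
\delta_j=L_j^{-1/2}\min_{k<4L_j}\sigma_k .
\]

\begin{prop}\label{prop:hard}
Suppose $L_1$ is large enough, and each further $L_j$ is large enough in terms of its predecessors. Then there are $u$, $\varphi$ and kernels $\xi_Y$, indexed by $J$-tuples $Y=(Y^1,\dots,Y^J)$ of sign arrays of fixed sizes, with the following properties.
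\begin{itemize}
\item[(a)] The norms $\|u\|_{\Lip}$, $\|\varphi\|_{\Lip}$ and $\|\xi_Y\|_{\Lip}$ are at most $C_0\kappa$, where $C_0\ge1$ is absolute.
\item[(b)] The value $\xi_Y(x,y)$ depends on at most one entry of each $Y^j$, at a position determined by $(x,y)$.
\item[(c)] Let $\kappa\le1/C_0$, and let $\pi_Y$ be the stationary law. Let the $Y^j$ be independent $L_j$-arrays with parameters $\eta_j$, and let $g^j=g_2(\eta_j)$, where $g_2$ is formed with $L=L_j$. Then
\[
\E[\pi_Y(\varphi)\,g^j]\ge cJ^{-1/2}\delta_jL_j^2,\qquad1\le j\le J,
\]
where $c$ depends only on $\kappa,p,\lambda,r$.
\item[(d)] In case (H), suppose the construction is made for all $p$, with $\sum_p\kappa_p\le1/C_0$. Then the sums of the forces, test functions and kernels satisfy (B1). Their stationary expectation is the sum of the individual ones, and each kernel value depends on the arrays of at most one $p$.
\end{itemize}
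In case (F), the required size of $L_1$ does not depend on $d$.
\end{prop}

\begin{proof}
We impose several growth conditions on the $L_j$. Each asks that a quantity tending to zero as $L_j\to\infty$ be smaller than a positive number fixed by the earlier choices. They can therefore be met in turn. The constants $C$, and those implied by $O(\cdot)$, are absolute.

\emph{Step 1: the kernels.} Block $j$ consists of the odd coordinates $x_{2i+1}$ with $L_j\le i<2L_j$. The blocks are disjoint if $L_{j+1}\ge2L_j$. Apply Lemma \ref{lem:pack} to the standardized coordinates $x_k/\sigma_k$ of block $j$. This gives a number $\varepsilon_j$ and functions $\psi_{j,i},\Psi_j,\chi_j,\tilde\chi_j$ on $H$, of which the first three are $C/\delta_j$-Lipschitz. Define
\[
\xi^j(x,y)=J^{-1/2}\delta_j\sum_{i,i'}Y^j_{ii'}\,\psi_{j,i}(x)\,\psi_{j,i'}(y).
\]
Each $\xi^j$ is $CJ^{-1/2}$-Lipschitz and depends only on block $j$. By Cauchy--Schwarz, $\|\sum_j\xi^j\|_{\Lip}\le C$.

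Let $h(t)=\min\{1,(2-|t|)^+\}$ and $\vartheta(t)=(1-|t|)^+$. For even $k$, put $h_k(x)=h(x_1-2k)$ and $\vartheta_k(x)=\vartheta(x_1-2k)$. At any point, at most one $h_k$ is nonzero, and $h_k=1$ on the support of $\vartheta_k$. Set
\begin{align*}
\xi_Y(x,y)&=\kappa\Big[h_p(x)\sum_j\xi^j(x,y)+h_q(x)\sin y_p\Big],\qquad\varphi(x)=\kappa\sin x_q,\\
u(x,m)&=\kappa^2\Big[\vartheta_p(x)F(x,m/\kappa)\,e_p+\vartheta_q(x)\,G\big(e^{\sigma_p^2/2}m/\kappa\big)\,e_q\Big].
\end{align*}
The functions $F$ and $G$ are constructed below. They do not depend on $Y$, they satisfy $\|F\|_{\Lip},\|G\|_{\Lip}\le C$, and $F$ depends on $x$ only through the blocks. This gives (a) and (b).

The odd coordinates feel no force. In the stationary solution $(X_t)_{t\in\R}$ they are therefore independent stationary Ornstein--Uhlenbeck processes. On the support of $\vartheta_p$ it follows that
\[
\overline\xi_Y(x,\pi_Y)=\kappa\,m_Y(x),\qquad m_Y(x)=\sum_j\Psi_j(x)s_j(x).
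\]
Here $s_j(x)=0$ if $\Psi_j(x)=0$, and $s_j(x)=\alpha_j\overline Y^j_i$ if $\psi_{j,i}(x)>0$, where
\[
\alpha_j=J^{-1/2}\delta_j\gamma(\Psi_j),\qquad\overline Y^j_i=\sum_{i'}\frac{\gamma(\psi_{j,i'})}{\gamma(\Psi_j)}Y^j_{ii'} .
\]
As $x$ and $Y$ vary, $s_j$ takes finitely many values, all in $[-\alpha_j,\alpha_j]$. Let $\iota_j>0$ be the smallest gap between them. We require
\begin{equation}\label{eq:growth}
4\sum_{j>k}\alpha_j\le\min\{\varepsilon_k\iota_k,\ \alpha_k8^{-6L_k}\}\qquad\text{for every }k.
\end{equation}

\emph{Step 2: the function $F$.} Put $\bar\chi_j=\chi_j\prod_{k<j}\tilde\chi_k$ and $F_j(s)=\alpha_j\big(8^{-3L_j}+f_1(s/\alpha_j)\big)$, with $f_1$ formed with $L=L_j$. Then $F_j$ is $2$-Lipschitz and $|F_j|\le2\alpha_j8^{-3L_j}$. We want
\begin{equation}\label{eq:F}
F(x,m_Y(x))=\sum_j\bar\chi_j(x)F_j(s_j(x))\qquad\text{for all }x,Y.
\end{equation}
Take two pairs $(x,Y)$ and $(x',Y')$, with values $s_j$ and $s_j'$, and put $\rho=|x-x'|+|m_Y(x)-m_{Y'}(x')|$. The corresponding right sides of \eqref{eq:F} differ by at most
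\begin{equation}\label{eq:split}
\sum_j|\bar\chi_j(x)-\bar\chi_j(x')|\sup|F_j|+2\sum_j\min\{\bar\chi_j(x),\bar\chi_j(x')\}\,|s_j-s_j'| .
\end{equation}
The Lipschitz constant of $\bar\chi_j$ is at most $C/\delta_j$ plus a number fixed by the earlier blocks. So the first sum is at most $C\rho$ if the $L_j$ grow fast enough.

Suppose the second sum is nonzero, and let $k$ be the first index with $s_k\ne s_k'$. Then some $\bar\chi_j$ with $j\ge k$ is positive at both points. Hence neither $\Psi_k(x)$ nor $\Psi_k(x')$ lies in $(0,\varepsilon_k)$. They do not both vanish, so we may assume $\Psi_k(x)\ge\varepsilon_k$. The formula for $m_Y$ and Cauchy--Schwarz over the blocks give
\[
\Psi_k(x)|s_k-s_k'|\le\rho+\sum_{j\le k}\alpha_j|\Psi_j(x)-\Psi_j(x')|+2\sum_{j>k}\alpha_j\le C\rho+2\sum_{j>k}\alpha_j .
\]
The left side is at least $\varepsilon_k\iota_k\ge4\sum_{j>k}\alpha_j$. So both $\Psi_k(x)|s_k-s_k'|$ and $\sum_{j>k}\alpha_j$ are at most $C\rho$. Since $\bar\chi_k\le\Psi_k$, the second sum in \eqref{eq:split} is at most $C\rho$.

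Thus \eqref{eq:F} defines a bounded $C$-Lipschitz function of the block coordinates of $x$ and of $m_Y(x)$. McShane's extension theorem, followed by truncation, gives $F$.

\emph{Step 3: coordinate $p$.} At time zero this coordinate equals $O_p+\sum_jZ_j$. Here $O_p\sim\mathcal N(0,\sigma_p^2)$ is independent of the odd coordinates, and
\[
Z_j=\kappa^2b_p\int_{-\infty}^0e^{\lambda_pt}\big(\vartheta_p\bar\chi_jF_j(s_j)\big)(X_t)\,dt,\qquad|Z_j|\le\alpha_j8^{-3L_j}.
\]
On the support of $\vartheta_q$, the argument of $G$ is therefore the constant $z_Y=\E\sin\big(\sum_jZ_j\big)$, where the expectation is over the noise only.

Fix $j$, and write $L=L_j$, $\alpha=\alpha_j$ and $Z_{<j}=\sum_{k<j}Z_k$. Taylor's formula and \eqref{eq:growth} give
\[
z_Y=\E\sin Z_{<j}+\E[Z_j\cos Z_{<j}]+O(\alpha8^{-6L}).
\]
The coordinates of block $j$ are independent of the first coordinate and of the earlier blocks. The middle term therefore factorizes, and
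\begin{equation}\label{eq:z}
z_Y=a_0+a_1\alpha'(8^{-3L}+Q)+O(\alpha8^{-6L}),
\end{equation}
where
\begin{gather*}
\alpha'=\alpha\,\gamma(\chi_j),\qquad Q=\sum_i\frac{\gamma(\chi_j\psi_{j,i})}{\gamma(\chi_j)}f_1(\overline Y^j_i),\qquad a_0=\E\sin Z_{<j},\\
a_1=\kappa^2b_p\int_{-\infty}^0e^{\lambda_pt}\,\E\Big[\Big(\vartheta_p\prod_{k<j}\tilde\chi_k\Big)(X_t)\cos Z_{<j}\Big]dt .
\end{gather*}
The pair $(a_0,a_1)$ depends only on $Y^1,\dots,Y^{j-1}$. It ranges over a finite set that does not depend on $L_j$. Since $\cos Z_{<j}\ge1/2$ and $\prod_{k<j}\gamma(\tilde\chi_k)\ge1/2$, we have $c\le a_1\le1$.

The weights in $\overline Y^j_i$ sum to one and are at most $12\cdot8^{-12L}$, and the same is true of the weights in $Q$. For an $L$-array, a variance bound gives $\E|\overline Y^j_i-v_i|\le C8^{-6L}$. Given $\eta_j$, the variables $f_1(v_i)$ are independent, are bounded by one, and have mean $L\eta_j$. Hence
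\begin{equation}\label{eq:Q}
\E|Q-L\eta_j|\le C8^{-6L}.
\end{equation}

\emph{Step 4: the function $G$.} To each possible pair $(a_0,a_1)$ associate the \emph{level-$j$ interval}
\[
\big\{z(t)=a_0+a_1\alpha'(8^{-3L}+Lt):\ |t|\le8^{-4L}\big\}.
\]
For large $L$ these intervals are disjoint. Different values of $a_0$ are separated because $\alpha'\to0$. For equal $a_0$, different values of $a_1$ are separated because $L8^{-L}\to0$. We also require that the intervals of all levels above $j$ have total length at most $\alpha_j8^{-6L_j}$.

Define $G$ by $G(0)=0$ and by its derivative, almost everywhere. If $z$ lies in no interval, put $G'(z)=0$. Otherwise take the interval of highest level $j$ that contains $z$, write $z=z(t)$, and put $G'(z)=f_2'(t)$, with $f_2$ formed with $L=L_j$. Then $G$ is $2$-Lipschitz and $|G|\le2$. On a level-$j$ interval,
\[
G(z(t))=G_0+a_1\alpha'Lf_2(t)+O(\alpha8^{-6L}),
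\]
where $G_0$ depends only on the interval and $|G_0|\le3$. Take $t=\eta_j$. By \eqref{eq:z},
\begin{equation}\label{eq:G}
G(z_Y)=G_0+a_1\alpha'Lf_2(\eta_j)+O\big(\alpha8^{-6L}+\alpha|Q-L\eta_j|\big).
\end{equation}

\emph{Step 5: the output.} The argument of Step 3, applied to coordinate $q$, gives $\pi_Y(\varphi)=\Phi(G(z_Y))$, where
\[
\Phi(t)=\kappa e^{-\sigma_q^2/2}\,\E\sin(tU),\qquad U=\kappa^2b_q\int_{-\infty}^0e^{\lambda_qt'}\vartheta_q(X_{t'})\,dt'\in[0,1/4].
\]
The function $\Phi$ does not depend on $Y$. On $[-4,4]$ it satisfies $c\le\Phi'\le1$ and $|\Phi''|\le1$. Since $(Lf_2)^2\le8^{-6L}$, equation \eqref{eq:G} gives
\[
\pi_Y(\varphi)=\Phi(G_0)+\Phi'(G_0)a_1\alpha'Lf_2(\eta_j)+O\big(\alpha8^{-6L}+\alpha|Q-L\eta_j|\big).
\]
The pair $(G_0,a_1)$ is independent of $\eta_j$. Multiply by $g^j$, take expectations, and use \eqref{eq:facts} and \eqref{eq:Q}. This gives
\[
\E[\pi_Y(\varphi)g^j]\ge c\alpha'L^2-C\alpha8^{-L}.
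\]
Since $\alpha'\ge\alpha/12\ge J^{-1/2}\delta_j/144$, part (c) follows for large $L_1$.

For (d), note that different values of $p$ force different even coordinates and use different windows $h_k$. The odd coordinates remain unforced. On the support of each $\vartheta_k$ the field is therefore the one computed above, and every forced coordinate solves the same equation as before.
\end{proof}

\section{Upper Bounds}

Fix $s>1$, with conjugate exponent $s'$. The norms $\|\cdot\|_s$ are taken with respect to $\gamma$, or $\gamma\otimes\gamma$ for kernels. Put $m_*=\overline\xi(\cdot,\pi)$ and $v_*=u(\cdot,m_*(\cdot))$.

\begin{lemma}\label{lem:weights}
Suppose $\theta\le1/8$ and $8s'\theta^2\le1/4$. Let $V$ be a random force, and let $v,v'$ be deterministic measurable forces bounded by one. Then:
\begin{itemize}
\item[(a)] $\E[\omega[V]^2f(y)]\le4\|f\|_s$ for $f\ge0$.
\item[(b)] $\E(\omega[V]-\omega[v])^2\le C\theta^2\|D\|_s$, where $D(x)=\E|V(x)-v(x)|^2$ and $C$ is absolute.
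\item[(c)] $|\pi_v(f)-\pi_{v'}(f)|\le\frac12\|v-v'\|_2$ for $|f|\le1$.
\item[(d)] $\pi=\pi_{v_*}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $a_j$ be the expectation of $\langle V(x^j),\Gamma^j\rangle^2$ over the randomness of $V$ alone. Condition on the first $j$ steps of the chain. Minkowski's inequality and the Gaussian moment bound show that the conditional $L^{s'}$ norm of $a_j$ is at most $8s'\theta^2\le1/4$. Hence $\prod_{j<k}a_j$ has $L^{s'}$ norm at most $4^{-k}$. Since $x^k\sim\gamma$, H\"older's inequality gives
\[
\E[\omega[V]^2f(y)]=\sum_k2^{k+1}\,\E\Big[f(x^k)\prod_{j<k}a_j\Big]\le4\|f\|_s .
\]

For (b), write the difference of two products of length $k$ as the sum over $i<k$ of
\[
\prod_{j<i}\langle V(x^j),\Gamma^j\rangle\ \langle V(x^i)-v(x^i),\Gamma^i\rangle\prod_{i<j<k}\langle v(x^j),\Gamma^j\rangle .
\]
Integrating out the factors from the last one backwards, the second moment of this term is at most
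\[
\theta^{2(k-i)}\,\E\Big[D(x^i)\prod_{j<i}a_j\Big]\le\theta^24^{-(k-1)}\|D\|_s .
\]
Multiply by $2^{k+1}k^2$ and sum over $k$.

For (c), use the same expansion with $v'$ in place of $V$. By Cauchy--Schwarz, each term has absolute mean at most $\theta^k\|v-v'\|_2$. Moreover $\sum_kk\theta^k\le1/2$.

For (d), let $(\mathsf P_t)$ be the semigroup of \eqref{eq:main} with $u=0$. Let $f$ be a smooth function of finitely many coordinates, bounded together with its derivatives. It\^o's formula along the stationary solution gives
\[
\pi(f)-\pi(\mathsf P_tf)=\int_0^t\pi\big(\langle Bv_*,\nabla\mathsf P_{t'}f\rangle\big)\,dt'.
\]
Gaussian integration by parts gives $b_k\partial_k\mathsf P_tf(x)=\varrho_k(t)\,\E[f(x')\zeta_k\mid t]$. Letting $t\to\infty$, we obtain $\pi(f)=\gamma(f)+\pi(\mathsf Kf)$, where $\mathsf Kf(x)=\E[f(x')\langle v_*(x),\Gamma\rangle]$. Both sides are finite signed measures applied to $f$, so the identity extends to bounded measurable $f$. Since $\sup|\mathsf Kf|\le\theta\sup|f|$, iteration gives $\pi(f)=\sum_k\gamma(\mathsf K^kf)=\pi_{v_*}(f)$.
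\end{proof}

\begin{prop}\label{prop:upper}
There are $\lambda_0$ and $C$, depending only on $s$, with the following property. If $\lambda\ge\lambda_0$ and (B1) holds, then Algorithm 1 is well defined, and its output $T_l$ and cost $N_l$ satisfy
\[
\E(T_l-\pi(\varphi))^2\le C2^{-l}w_l^{1/s},\qquad\E N_l\le C2^ll^2,\qquad\E N_l^2\le C16^l,
\]
where $w_l=1/\Lambda_{D_l+1}+D_l2^{-l}$.
\end{prop}

\begin{proof}
Write $w=w_l$, and note that $w\le2$.

\emph{The control variate.} Let $\hat\xi_i$ be the Hermite coefficients of $\xi$. The conditional expectation of $\xi$ given finitely many coordinates is $1$-Lipschitz. Expanding the squared $L^2$ norm of its gradient and passing to the limit gives $\sum_i\Lambda_i\hat\xi_i^2\le1$. Each estimated coefficient has variance at most $2^{-l}$, and clipping does not increase the error. Hence $\E\|\xi-\xi_0\|_2^2\le w$.

By Lemma \ref{lem:weights}(c), the equation for $m_0$ is a contraction on $L^2(\gamma)$, and the equation itself then defines $m_0$ at every point. Parts (a), (c) and (d) of the lemma give
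\[
\|m_0-m_*\|_2\le\tfrac12\|m_0-m_*\|_2+2\|\xi-\xi_0\|_2 .
\]
So $\E\|m_0-m_*\|_2^2\le16w$.

\emph{The random forces.} Condition on $\xi_0$ and on the chains and weights up to stage $k$. Put $\mathsf H_k(x)=2^{-k}\sum_ih_i(x)^2\le S_k$, and $\mathsf H_0=0$. The $M_j$ are independent, with mean $m_k(x)$ and variance at most $2^{-j}\mathsf H_k(x)/S_k$. We have
\[
V_k(x)-u(x,m_k(x))=\sum_{j=1}^k\Big(\frac{I_j}{p_j}-1\Big)\big[u(x,M_j)-u(x,M_{j-1})\big].
\]
The terms are centred and orthogonal. So the second moment of the sum is at most
\[
\sum_{j=1}^k\frac{2^j}{k}\cdot3\cdot2^{-j}\,\frac{\mathsf H_k(x)}{S_k}=\frac{3\mathsf H_k(x)}{S_k}\le3 .
\]
Thus $V_k$ is a random force with mean $u(\cdot,m_k(\cdot))$. Since $|m_k-m_0|^2\le\mathsf H_k$, we also have $\E|V_k(x)-v_0(x)|^2\le4\mathsf H_k(x)$.

\emph{The error.} Write $h_i(x)=(\omega_i-\omega_i^0)\xi(x,y_i)+\omega_i^0(\xi-\xi_0)(x,y_i)$. Apply Lemma \ref{lem:weights}(b) to the first term. Apply part (a) to the second, with $f(y)=\|(\xi-\xi_0)(\cdot,y)^2\|_s$, which satisfies $\|f\|_s\le4\|\xi-\xi_0\|_2^{2/s}$. With Jensen's inequality, this gives
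\[
\E\|\mathsf H_k\|_s\le C\theta^2\,\E\|\mathsf H_{k-1}\|_s+32w^{1/s}.
\]
Take $\lambda_0$ so large that $C\theta^2\le1/2$. Then $\E\|\mathsf H_k\|_s\le64w^{1/s}$ for every $k$.

Given the earlier stages, $m_k(x)$ has mean $\pi_{u(\cdot,m_{k-1})}(\xi(x,\cdot))$. By Lemma \ref{lem:weights}(c) and (d), this mean is within $\frac12\|m_{k-1}-m_*\|_2$ of $m_*(x)$. So $\mathcal E_k=\E\|m_k-m_*\|_2^2$ satisfies
\[
\mathcal E_k\le\tfrac14\mathcal E_{k-1}+2^{-k}\,\E\|\mathsf H_k\|_1 .
\]
By induction, $\mathcal E_k\le C2^{-k}w^{1/s}$. The same decomposition into bias and variance gives
\[
\E(T_l-\pi(\varphi))^2\le\tfrac14\mathcal E_{l-1}+C2^{-l}\,\E\|\mathsf H_{l-1}\|_s\le C2^{-l}w^{1/s}.
\]

\emph{The cost.} A call to $V_k$ has conditional expected cost at most $S_k+\sum_j2p_jS_k2^j\le3S_kk^2$. Lemma \ref{lem:weights}(a) gives $\E S_k\le17$. Each chain calls the force $\mathsf k$ times, and $\E\,\mathsf k=1$. Hence
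\[
\E N_l\le2^l+C\sum_{k\le l}2^kk^2\le C2^ll^2 .
\]
Finally, no call uses more than $2^l$ evaluations, and there are fewer than $2^{l+1}$ chains. Since $\E\,\mathsf k^2<\infty$, this gives $\E N_l^2\le C16^l$.
\end{proof}

\end{document}
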